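\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\title{Few Components Are a Certificate: A Topological Occam's Razor
for Planar World Models with Swept Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A world model repaired until it passes a sampling gate may only have
memorized the gate. We show that in the plane a topological invariant of the
repair rules this out. Assume that the integrator is known, that contact is
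\emph{swept} (a step freezes when its segment meets the mode), and that the
gate's steps have bounded density. First, \textbf{a mode with few components
cannot overfit}: with high probability, every compact mode with $k$ connected
components that passes $N$ rollouts mispredicts a fresh rollout with
probability $\tilde O((k/N)^{2/3}+N^{-1/4})$. Nothing is assumed about the
truth, or about the mode's curvature, perimeter or code length. Second,
\textbf{repair is priced by topology relative to reach}: a polynomial-time
loop that sees one contact bit per step attains this rate with
$k=\beta_1(\Omega)+1$, where $\Omega$ is the free component in which the
rollouts start. Third, \textbf{the leading term is optimal}: for uniformly
random steps, small $\varepsilon$ and $k\ge\varepsilon^{-5/2}$, error
$\varepsilon$ takes $\tilde\Theta(k\varepsilon^{-3/2})$ samples, for
arbitrary components exactly as for convex ones. In dimension three and above
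no uniform rate exists, even for contractible modes. In each fixed dimension,
a bound on the average number of components of the mode's sections of
dimension at least two restores polynomial-time prediction and a certificate
against omitted contacts. Swept contact is needed: if only landings are
tested, connected planar modes already admit no uniform rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Code World Model is a program, written by a language model, that a planner
uses in place of the environment \citep{lehrach2025}. It is accepted by a
\emph{gate}, which checks it against sampled rollouts. Two recent papers study
what happens when the program omits a \emph{freeze mode}, a region that stops
the agent on contact. \citet{aguilar2026omitted} found that repair from data
works for one-dimensional thresholds and fails for planar regions.
\citet{aguilar2026enclosed} proposed that the relevant axis is topology
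relative to reach, and proved that a gate of unlimited size determines a model
on the reachable query set, up to null sets, and nowhere else. At finite size
that paper's findings are negative. Its synthesizers guess shapes from a
template library or fit isolated points, and $121$ of its $214$ in-sample
passes fail an independent gate.

This leaves open the question behind both papers. Can a mode of unknown shape
be repaired from finitely many rollouts, and when should a repair that passes
the gate be believed? The available answers are geometric. They assume a
parametric template, a Lipschitz constant, or a bound on curvature or length,
and topology appears only as something to recover afterwards. Topology alone
looks far too weak, because connected planar sets have infinite
VC dimension and can encode any amount of information.

We prove that it is enough. The reason is that free steps cross one another,
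and a connected obstacle cannot run between two steps through their crossing.
Long pieces of a mode therefore arrange the free lines along a monotone
staircase, which is cheap to describe however complicated the pieces are.
Short pieces are whole components, and there are at most $k$ of them.

\paragraph{Contributions.}
The positive results assume swept contact and a step density bounded by
$\Lambda$ (Section~\ref{sec:instrument}). The first three items concern the
plane, and $\tilde O$ hides logarithmic factors.
\begin{enumerate}
\item \textbf{The topological razor} (Section~\ref{sec:theory}). The contact
  predicates of all modes with at most $k$ components have bracketing entropy
  $\tilde O(k\varepsilon^{-1/2}+\varepsilon^{-3})$
  (Theorem~\ref{thm:brackets}). Hence, with high probability, every such mode
  that passes $N$ rollouts has held-out error
  \[
    \tilde O\bigl(\Lambda^{1/3}(k/N)^{2/3}+\Lambda^{3/4}N^{-1/4}\bigr),
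  \]
  whatever the truth is and however the mode was chosen
  (Theorem~\ref{thm:razor}).
\item \textbf{Repair without a template} (Section~\ref{sec:repair}). A greedy
  polynomial-time loop attains this rate. Its guarantee depends on the true
  mode only through the first Betti number of the free component containing
  the starts (Theorem~\ref{thm:repair}). The same theory bounds play cost and
  the number of mispredicted episodes for planners with noisy actuation.
\item \textbf{The component count is the right price}
  (Section~\ref{sec:lower}). On uniformly random steps, and for $N\ge k$, no
  learner beats order $(k/N)^{2/3}+N^{-1/2}$ (Theorem~\ref{thm:lower}). A
  class of planar modes is learnable from such steps if and only if, at each
  accuracy, its members can be approximated with boundedly many components
  (Corollary~\ref{cor:iff}).
\item \textbf{In higher dimensions, sections replace the mode}
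  (Section~\ref{sec:ndim}). If a mode's sections of dimension at least two
  have few components on average, then few free steps pass close to it
  (Theorem~\ref{thm:graze}). This gives polynomial guarantees in each fixed
  dimension. The condition on planar sections cannot be dropped, and
  contractibility of the mode does not replace it
  (Proposition~\ref{prop:wall}).
\end{enumerate}

For a practitioner the summary is short: \emph{test the whole step for
contact, add noise to the actions, and count the components of what the
synthesizer wrote.} In the plane, that count bounds how far a passing artifact
can have overfitted.

\section{The instrument: a mode with no geometric assumptions}
\label{sec:instrument}

The arena is $Q=[0,1]^n$, with $n=2$ until Section~\ref{sec:ndim}. A
\emph{mode} is any compact set $M\subseteq Q$, and $\beta_0(M)$ is its number
of connected components. A \emph{step} is a closed segment $s=[p,q]$ with
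$p\ne q$ in $Q$. We identify it with the pair $(p,q)$ and write $\lambda$ for
Lebesgue measure on $Q\times Q$. The \emph{contact set} of $M$ is
\[
  H(M)=\{s : s\cap M\neq\emptyset\}.
\]

At position $p$, a known integrator proposes a landing $q$. Under
\textbf{swept contact} the agent stays at $p$ with zero velocity if
$[p,q]\in H(M)$, and moves to $q$ otherwise. Proposals that leave $Q$ are
frozen by a known rule and are not recorded. The instrument of
\citet{aguilar2026enclosed} tests only whether $q\in M$.
Section~\ref{sec:limitations} shows that this difference matters.

A \emph{rollout} is a random list of at most $h$ steps, each labelled
\emph{frozen} or \emph{free}. A \emph{gate} consists of $N$ independent,
identically distributed rollouts. An \emph{artifact} is a mode $\hat M$. It
errs on a rollout if some frozen step lies outside $H(\hat M)$ or some free
step lies inside. It \emph{passes} the gate if it errs on none of the $N$
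rollouts, and $\err(\hat M)$ is the probability that it errs on a fresh one.
The same definitions apply to any rule that predicts labels. Since the
integrator is known, an artifact that does not err on a rollout reproduces
that rollout exactly from its start and its realized actions.

\paragraph{The only distributional assumption is bounded density.}
Let $\mu(A)$ be the expected number of steps of a rollout that lie in $A$.
For $\Lambda\ge1$, call the rollout law \textbf{$\Lambda$-spread} if
$\mu\le\Lambda\lambda$. The \emph{uniform gate}, whose rollouts are single
steps with law $\lambda$, is $1$-spread.

\begin{lemma}[noise makes every policy spread]
\label{lem:noise}
Suppose the start has density at most $D$ and, given the past, each proposed
landing has density at most $D$. Then for every mode and every feedback
policy the rollout law is $h^2D^2$-spread.
\end{lemma}

\begin{proof}
The current position is the start or an earlier proposal. It is therefore one
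of at most $h$ random points, each of density at most $D$, and so has density
at most $hD$. Each step then has density at most $hD^2$. Sum over the steps.
\end{proof}

This covers a thrust-and-drag plant whose thrust is perturbed by independent
noise of bounded density. Below, $C$ and $c$ are positive absolute constants
that may change from line to line, and $C_n$, $c_n$ depend only on $n$.

\section{Theory: the topological razor}
\label{sec:theory}

This section proves that the contact sets of $k$-component modes can be
enclosed in a small number of narrow brackets. We first describe how a mode
acts on lines inside one vertical strip, then assemble the strips across
scales, and finally deduce the certificate.

\subsection{One strip}

Fix $k\ge1$ and $\eta=2^{-L}$ with $L\ge3$ an integer. Let $\mathcal D$ be
the set of closed dyadic subintervals of $[0,1]$ of length at least $\eta$.
For $I\in\mathcal D$, let $3I$ be the concentric closed interval of three
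times the length. Let $k_I$ be the number of components of $M$ contained in
the open strip $\operatorname{int}(3I)\times\R$. A point lies in at most three
such strips of each width, so
\begin{equation}
\label{eq:sums}
  \sum_{I\in\mathcal D}k_I\le3(L+1)\beta_0(M),
  \qquad\text{and also}\qquad
  \sum_{I\in\mathcal D}\frac1{|I|}\le\frac2{\eta^2}.
\end{equation}

Identify the line $y=ax+b$ with the point $(a,b)$. Every line of slope
$|a|\le1$ that meets $Q$ lies in $\mathcal L=[-1,1]\times[-1,2]$. A line
\emph{hits $M$ over} an interval if it contains a point of $M$ with abscissa
in that interval. A \textbf{sketch} is a partition of $\mathcal L$ into three
Borel sets $A$ (hit), $F$ (free) and $U$ (undecided). It is \emph{valid} for
$(M,I)$ if every line in $A$ hits $M$ over $3I$ and no line in $F$ hits $M$
over $I$.

\begin{lemma}[strip sketches]
\label{lem:strip}
For $I\in\mathcal D$ and $0\le j\le k$ there is a family $\mathcal S(I,j)$ of
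sketches with
\[
  \log|\mathcal S(I,j)|\le
  C\Bigl(\frac1{\eta|I|}+\frac j{\sqrt\eta}\Bigr)\log\frac k\eta
\]
that contains a valid sketch for every mode with $k_I=j$. In every sketch of
the family, $U$ has area at most $C\eta$. Moreover, for each fixed slope $a$
the sketch is locally constant in $b$ away from at most
$C(1/(\eta|I|)+j)$ break points.
\end{lemma}

\begin{proof}
A \emph{piece} is a component of the compact set $M\cap(3I\times\R)$ that
meets $I\times\R$. A line that meets a piece hits $M$ over $3I$, and a line
that meets no piece does not hit $M$ over $I$. Call a piece \emph{left} if it
meets the left boundary line of $3I\times\R$, \emph{right} if it meets the
right one, and \emph{inner} otherwise.

For each of the three kinds we build a partition $(A_i,F_i,U_i)$ of
$\mathcal L$ such that lines in $A_i$ meet some piece of that kind and lines
in $F_i$ meet none. Then $A=\bigcup A_i$ and $F=\bigcap F_i$ define a valid
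sketch with $U\subseteq\bigcup U_i$. It is thus enough to prove the three
bounds for each kind separately.

\emph{Left pieces.} There may be infinitely many. Let $x_0$ and $x_1$ be the
left endpoints of $3I$ and $I$. Each left piece is connected, so it meets both
vertical lines $x=x_0$ and $x=x_1$. Give lines the coordinates
\[
  (y_0,y_1)=(ax_0+b,\;ax_1+b)\in[-2,3]^2 .
\]
This linear change of variables multiplies area by $|I|$.

Let $Y\subseteq\mathcal L$ be the set of lines that miss every left piece. If
a line misses a connected set, that set lies strictly above it or strictly
below it. Divide $Y$ into classes according to which left pieces lie above
the line. Each class is an intersection of $\mathcal L$ with half-planes, and
is therefore convex. Given two different classes, some left piece lies above
all lines of one and below all lines of the other. That piece meets $x=x_0$
and $x=x_1$, so every point of the first class is smaller than every point of
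the second \emph{in both coordinates}. Thus the classes form a staircase. If
$r_K$ is the width plus the height of the bounding box of a class $K$, then
\begin{equation}
\label{eq:staircase}
  \sum_K r_K\le10 .
\end{equation}

Tile $[-2,3]^2$ by $m^2$ closed squares of side $t=\eta|I|$, where $m=5/t$. A
\emph{cell} is a nonempty intersection of a square with $\mathcal L$. Call a
cell free if it is contained in $Y$, hit if it is disjoint from $Y$, and mixed
otherwise. We claim that there are at most $Cm$ mixed cells. A mixed cell
meets some class $K$ without being contained in it.
\begin{itemize}
\item Suppose $r_K>t$. The cell is connected, so it meets $\partial K$. By
  convexity $\partial K$ is a curve of length at most $2r_K$, and it meets at
  most $Cr_K/t$ squares. By \eqref{eq:staircase}, these classes account for at
  most $Cm$ cells.
\item In each class with $r_K\le t$ choose one point. The chosen points are
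  totally ordered coordinatewise, so
  $(\lfloor y_0/t\rfloor,\lfloor y_1/t\rfloor)$ takes at most $2m+1$ values on
  them. Each such class lies within distance $t$ of its chosen point. These
  classes therefore meet at most $Cm$ cells in total.
\end{itemize}

Let $U_1$ be the union of the mixed cells. Assign each remaining line to $A_1$
or $F_1$ according to the type of its cell. In the coordinates $(a,b)$, the
area of $U_1$ is at most $Cm\,t^2/|I|\le C\eta$. For fixed $a$, varying $b$
crosses at most $2(m+1)$ grid lines, which bounds the break points.

It remains to count the partitions that can arise. Since $\mathcal L$ is
convex, the cells in a column of squares are consecutive, and consecutive
cells intersect. Intersecting cells that are not mixed have the same type. The
partition is therefore determined by the list of mixed cells, together with
one bit for each maximal run of other cells in each column. This takes at most
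$Cm\log m$ bits, and $\log m\le C\log(1/\eta)$.

\emph{Right pieces} are treated symmetrically.

\emph{Inner pieces.} An inner piece $P$ is a component of $M$. Indeed, in a
compact Hausdorff space a component is the intersection of the clopen sets
containing it. So some clopen subset of $M\cap(3I\times\R)$ contains $P$ and
misses both boundary lines. That subset is clopen in $M$, and so it contains
the component of $M$ through $P$, which must then equal $P$. Hence there are
at most $j$ inner pieces.

For a nonempty compact set $P$ put
$J_P(a)=[\min_P(y-ax),\,\max_P(y-ax)]$. If $P$ is connected, the line $(a,b)$
meets $P$ exactly when $b\in J_P(a)$. We use the planar kernel theorem
\citep{agarwal2004,chan2006,yu2008}: every finite $P\subset\R^2$ has a subset
$S$ of at most $C/\sqrt\eta$ points whose width in every direction is at least
$1-\eta$ times that of $P$. It extends to compact $P$ by approximating with
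finite subsets and passing to a convergent subsequence.

For each inner piece $P$ take such a subset $S$. Round its coordinates down to
multiples of $\tau=\eta/k$, obtaining $S'$, and write $J'=J_{S'}(a)$. The
endpoints of $J'$ are within $2\tau$ of those of $J_S(a)$. Also
$J_S(a)\subseteq J_P(a)$, and
\[
  |J_P(a)|-|J_S(a)|\le2\eta|J_S(a)|\le2\eta|J'|+\tau .
\]
Let $J^-$ be $J'$ shortened by $2\tau$ at each end, possibly empty. Let $J^+$
be $J'$ lengthened by $2\eta|J'|+3\tau$ at each end. Then
$J^-\subseteq J_P(a)\subseteq J^+$. Put $(a,b)$ in $A_3$ if $b\in\bigcup J^-$,
in $F_3$ if $b\notin\bigcup J^+$, and in $U_3$ otherwise. The unions run over
the inner pieces.

Dilating finitely many intervals about their centres by the factor $1+4\eta$
multiplies the length of their union by at most $1+4\eta$. This is because
each dilated interval lies in the dilate of the component of the union that
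contains it. Since $\bigcup J'\subseteq[-1,2]$, we get for every $a$
\[
  \Bigl|\bigcup J^+\Bigr|-\Bigl|\bigcup J^-\Bigr|
  \le4\eta\Bigl|\bigcup J'\Bigr|+10j\tau\le22\eta .
\]
So $U_3$ has area at most $44\eta$. There are at most $4j$ break points for
each slope. The partition is determined by the sets $S'$, which take at most
$Cj\eta^{-1/2}\log(k/\eta)$ bits to list.
\end{proof}

\subsection{All steps, and the certificate}

A \emph{bracket} is a pair $H^-\subseteq H^+$ of Borel sets of steps, and its
\emph{gap} is $H^+\setminus H^-$.

\begin{theorem}[components bound the entropy of contact]
\label{thm:brackets}
For $k\ge1$ and $\eta=2^{-L}$ with $L\ge3$ there is a family $\mathcal B$ of
brackets such that every planar mode with at most $k$ components satisfies
$H^-\subseteq H(M)\subseteq H^+$ for some member of $\mathcal B$, and
\[
  \lambda(H^+\setminus H^-)\le CL\eta\ \ \text{for every member},\qquad
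  \log|\mathcal B|\le
  C\Bigl(\frac{kL}{\sqrt\eta}+\frac1{\eta^3}\Bigr)\log\frac k\eta .
\]
\end{theorem}

\begin{proof}
We treat steps of slope at most $1$ in absolute value. The others are handled
by exchanging the coordinates, which at most doubles both bounds. Describe a
step by its line $\ell=(a,b)$ and its range of abscissae $[u,v]$. The Jacobian
is $v-u\le1$ and there are two orientations, so
$d\lambda\le2\,da\,db\,du\,dv$.

Let $\mathcal W(s)$ consist of the maximal intervals $I\in\mathcal D$ with
$3I\subseteq[u,v]$. Let $\mathcal E(s)$ consist of the intervals
$I\in\mathcal D$ of length $\eta$ that meet $[u,v]$ and have
$3I\not\subseteq[u,v]$. Together these two families cover $[u,v]$. If
$I\in\mathcal E(s)$, then $3I$ contains $u$ or $v$. Hence $\mathcal W(s)$
alone covers $[u+3\eta,v-3\eta]$. If $I\in\mathcal W(s)$, then the triple of
its dyadic parent contains $u$ or $v$. In both cases $I$ is within distance
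$3|I|$ of $u$ or $v$.

Given $M$, choose a valid sketch $(A_I,F_I,U_I)\in\mathcal S(I,k_I)$ for every
$I\in\mathcal D$, and set
\begin{align*}
  H^-&=\{s:\ \ell\in A_I\text{ for some }I\in\mathcal W(s)\},\\
  H^+&=\{s:\ \ell\notin F_I\text{ for some }
            I\in\mathcal W(s)\cup\mathcal E(s)\}.
\end{align*}
Validity gives $H^-\subseteq H(M)\subseteq H^+$. Let $\mathcal B$ be the
family of brackets obtained in this way. There are at most $(k+1)^{2/\eta}$
choices of the numbers $k_I$, so Lemma~\ref{lem:strip} and \eqref{eq:sums}
give the bound on $|\mathcal B|$.

A step in the gap falls into one of three cases.

(a) \emph{$\ell\in U_I$ for some $I\in\mathcal W(s)\cup\mathcal E(s)$.} For a
given $I$, one of $u,v$ is then confined to an interval of length $7|I|$.
These steps have measure at most
$C\sum_{I\in\mathcal D}\eta|I|\le CL\eta$.

(b) \emph{$v-u\le8\eta$.} These steps have measure at most $C\eta$.

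(c) \emph{Neither holds.} Then $\ell\in F_I$ for every $I\in\mathcal W(s)$,
and $\ell\in A_I$ for some $I\in\mathcal E(s)$. So $\ell$ does not hit $M$
over $[u+3\eta,v-3\eta]$, but does hit it at an abscissa within $3\eta$ of $u$
or of $v$. By symmetry suppose it is $u$. Consider the open set of abscissae
in $(0,1)$ at which $\ell$ is outside $M$, and let $(\alpha,\alpha+w)$ be its
component containing $[u+3\eta,v-3\eta]$. Then
\[
  w\ge2\eta,\qquad |u-\alpha|\le3\eta,\qquad \alpha<v\le\alpha+w+3\eta .
\]
For fixed $\ell$, each component with $w\ge2\eta$ thus allows a set of pairs
$(u,v)$ of area at most $6\eta(w+3\eta)\le15\eta w$. The lengths $w$ sum to at
most $1$, so these steps also have measure at most $C\eta$.
\end{proof}

For a sufficiently large absolute constant $C_0$, define
\[
  R(k,N)=C_0\log^2(2\Lambda N)
  \Bigl[\Lambda^{1/3}\Bigl(\frac kN\Bigr)^{2/3}
        +\frac{\Lambda^{3/4}}{N^{1/4}}\Bigr].
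\]

\begin{theorem}[topological razor]
\label{thm:razor}
Consider a planar gate of $N$ rollouts from a $\Lambda$-spread law, with
arbitrary labels, and let $0<\delta<1$. With probability at least $1-\delta$
the following holds for all $k\ge1$ at once. Every artifact $\hat M$ that has
at most $k$ components and passes the gate satisfies
\[
  \err(\hat M)\le R(k,N)+\frac{\log(1/\delta)}N .
\]
\end{theorem}

\begin{proof}
Put $\eta_*=\max\{(k/(\Lambda N))^{2/3},(\Lambda N)^{-1/4}\}$. If $k\ge N$ or
$\eta_*>1/8$, then $R(k,N)\ge1$ and there is nothing to prove. Otherwise apply
Theorem~\ref{thm:brackets} with $\eta\in(\eta_*/2,\eta_*]$. Both $L$ and
$\log(k/\eta)$ are at most $C\log(2\Lambda N)$, so every bracket in
$\mathcal B$ satisfies
\begin{equation}
\label{eq:balance}
  \Lambda\,\lambda(H^+\setminus H^-)+\frac{\log(N|\mathcal B|)}N\le R(k,N).
\end{equation}

Say that a rollout \emph{refutes} a bracket if it has a frozen step outside
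$H^+$ or a free step in $H^-$. A bracket whose refutation probability exceeds
$\log(N|\mathcal B|/\delta)/N$ survives all $N$ rollouts with probability at
most $\delta/(N|\mathcal B|)$. By a union bound over $k<N$ and over
$\mathcal B$, with probability at least $1-\delta$ no such bracket survives.

If $\hat M$ passes the gate, its bracket survives. If $\hat M$ errs on a fresh
rollout, that rollout either refutes the bracket or has a step in the gap. The
latter event has probability at most $\Lambda\,\lambda(H^+\setminus H^-)$. Now
use \eqref{eq:balance}.
\end{proof}

\begin{remark}[what the certificate reads]
The count $k$ belongs to the artifact, which may be chosen after seeing the
gate. A synthesizer can always fit the contacts of a true mode by placing one
point on each frozen step. Theorem~\ref{thm:razor} shows that it cannot join
those points into a few components, while avoiding the free steps, unless the
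result also predicts fresh rollouts.
\end{remark}

\section{Repair without a template: the price is topology relative to reach}
\label{sec:repair}

The razor reduces repair to finding a passing artifact with few components.
This section shows that the reachable region supplies one, and that a nearly
smallest one can be computed.

\begin{lemma}[filling what cannot be reached]
\label{lem:gauge}
Let the labels come from swept contact with a planar mode $M$, and let all
rollouts start in one component $\Omega$ of $\R^2\setminus M$. Then the mode
$Q\setminus\Omega$ gives every step of every rollout the same label as $M$. It
has at most $\beta_1(\Omega)+1$ components, where $\beta_1(\Omega)$ is the
rank of $H_1(\Omega)$.
\end{lemma}

\begin{proof}
A step that starts in $\Omega$ meets $M$ exactly when it is not contained in
$\Omega$. By induction the agent stays in $\Omega$, which proves the first
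claim. By Alexander duality, $S^2\setminus\Omega$ has $\beta_1(\Omega)+1$
components. If $\Omega$ is unbounded, it contains $\R^2\setminus Q$, and
$S^2\setminus\Omega$ is $Q\setminus\Omega$ together with the isolated point
$\infty$. If $\Omega$ is bounded, it lies in the interior of $Q$. In that case
$S^2\setminus\Omega$ is obtained from $Q\setminus\Omega$ by attaching a disc
along $\partial Q$, which does not change the number of components.
\end{proof}

For a closed ring, $Q\setminus\Omega$ is the filled disc when the start is
outside and the disc complement when it is inside. These are the two
gate-equivalent forms that appear in \citet{aguilar2026enclosed}.

\paragraph{The repair loop chooses faces.}
A \emph{face} is a component of what remains of $Q$ after removing all free
steps of the sample. While some frozen step is unexplained, select a face that
meets the largest number of unexplained frozen steps. Mark one point of the
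face on each of those steps, and declare them explained. Finally, join the
marked points of each selected face by polygonal paths inside that face. The
union of these paths and points is the artifact $\hat M$.

\begin{theorem}[polynomial-time repair]
\label{thm:repair}
If some planar mode with at most $k$ components passes the gate, then the loop
uses a number of arithmetic operations polynomial in $hN$ and returns a
passing artifact with at most $k'=\lceil k(1+\ln(hN))\rceil$ components.

In particular, suppose the rollout law is $\Lambda$-spread and the labels come
from swept contact with a mode $M$. Let $k\ge1$ satisfy either
$k\ge\beta_0(M)$ or, in the setting of Lemma~\ref{lem:gauge},
$k\ge\beta_1(\Omega)+1$. Then with probability at least $1-\delta$,
\[
  \err(\hat M)\le R(k',N)+\frac{\log(1/\delta)}N .
\]
The loop is given neither $k$ nor $\Lambda$.
\end{theorem}

\begin{proof}
A passing mode avoids the free steps, so each of its components lies in a
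single face. It meets every frozen step, so at most $k$ faces suffice to meet
them all. The greedy set-cover bound \citep{johnson1974} shows that the loop
selects at most $k(1+\ln(hN))$ faces.

A face is connected and relatively open in $Q$, so the polygonal paths exist.
The output is compact, has one component per selected face, meets every frozen
step and avoids every free step. The faces, their incidences with frozen steps
and the paths can be read from a triangulation of the arrangement of the at
most $hN$ steps, which has polynomial size. The error bound follows from
Lemma~\ref{lem:gauge} and Theorem~\ref{thm:razor}.
\end{proof}

\paragraph{The guarantee extends to planners.}
A gate that covers all steps certifies every noisy policy. Without such a
gate, the model can be repaired on the planner's own episodes.

\begin{corollary}[play cost]
\label{cor:play}
Let the truth be a mode $M$, and let $\hat M$ have error at most $\varepsilon$
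on the uniform gate. Let $\Pi$ be a class of policies whose rollouts in the
truth are $\Lambda$-spread. For any return with values in $[0,1]$, a policy
that is optimal in $\Pi$ under $\hat M$ is within $2\Lambda\varepsilon$ of
optimal in $\Pi$ under $M$.
\end{corollary}

\begin{proof}
Run a policy under both modes with the same randomness. The trajectories agree
unless the true rollout has a step in $H(M)\triangle H(\hat M)$, which has
probability at most $\Lambda\varepsilon$. So the two values of each policy
differ by at most $\Lambda\varepsilon$.
\end{proof}

\begin{corollary}[mispredicted episodes of an adaptive planner]
\label{cor:online}
Let the truth be a planar mode with at most $k$ components. Suppose each of
$T$ episodes is $\Lambda$-spread conditionally on the earlier ones. There is a
predictor, depending on $k$, $\Lambda$ and $T$ and updated between episodes,
whose expected number of episodes with a wrong label is at most
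\[
  C\log^2(2\Lambda T)\bigl[k^{2/3}(\Lambda T)^{1/3}+(\Lambda T)^{3/4}\bigr].
\]
\end{corollary}

\begin{proof}
The bound is a constant multiple of $T\,R(k,T)$, so we may assume $R(k,T)<1$.
Take $\mathcal B$ as in \eqref{eq:balance} with $N=T$, and use the sets $H^-$
as experts for the weighted majority algorithm \citep{littlestone1994}. After
each episode with a wrong label, update on one wrongly predicted step. The
number of updates is at most $2.41(\log_2|\mathcal B|+m_*)$, where $m_*$ is
the number of mistakes of any one expert on those steps. The expert from the
bracket of the truth errs only in its gap, so for this expert
$\mathbb E\,m_*\le T\Lambda\,\lambda(H^+\setminus H^-)$. Apply
\eqref{eq:balance}.
\end{proof}

\section{The component count is the right price}
\label{sec:lower}

This section uses the uniform gate. A learner may be randomized and may output
any rule for predicting labels. All the lower bounds hide independent bits in
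the mode, by the following standard argument.

\begin{lemma}[hidden bits]
\label{lem:bits}
Let $B,C_1,\dots,C_m\subseteq[0,1]^n$ be compact, and for $\xi\in\{0,1\}^m$
let $M_\xi=B\cup\bigcup_{\xi_i=1}C_i$. Let $Z_i$ be the set of steps that meet
$C_i$ but not $B$, and let $Z_i'\subseteq Z_i$ consist of those that meet no
other $C_j$. Suppose $\lambda(Z_i)\le1/(2N)$ for all $i$. Then every learner
given $N$ uniform steps has expected error at least
$\frac14\sum_i\lambda(Z_i')$ on some $M_\xi$.
\end{lemma}

\begin{proof}
Choose $\xi$ uniformly. With probability at least $1/2$ no sampled step lies
in $Z_i$. On that event the labels do not depend on $\xi_i$. The label of a
step in $Z_i'$ is $\xi_i$, so the learner then errs on it with probability
$1/2$. The sets $Z_i'$ are disjoint. Sum over $i$.
\end{proof}

\begin{theorem}[lower bound]
\label{thm:lower}
Let $N\ge k\ge1$. Every learner given $N$ uniform planar steps has expected
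error at least
\[
  c\bigl[(k/N)^{2/3}+N^{-1/2}\bigr]
\]
on some mode with at most $k$ components. The term $c(k/N)^{2/3}$ is already
forced by modes whose components are convex.
\end{theorem}

\begin{proof}
It is enough to force each term separately.

\emph{Convex components.} Take discs of radius $r=1/(40k)$ centred at
$(\frac12,\frac14+\frac j{2k})$ for $j=1,\dots,k$. Inscribe a regular
$\nu$-gon in each, with $\nu\ge40$, and let $B$ be the union of these filled
polygons. Each polygon side cuts a closed cap from its disc. Let the $C_i$ be
the caps whose arcs have all tangent slopes in $[-\frac14,\frac14]$. There are
at least $ck\nu$ of them, and every $M_\xi$ has $k$ convex components.

We use two formulas of integral geometry \citep{santalo1976}. The invariant
measure $d\ell$ of the lines meeting a convex body is its perimeter. Also
$dp\,dq=|t-t'|\,dt\,dt'\,d\ell$, where $t$ and $t'$ are the positions of $p$
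and $q$ along their line $\ell$. By the first formula, the lines that meet
$C_i$ but not its polygon have measure
\[
  2r\bigl(\pi/\nu-\sin(\pi/\nu)\bigr)\asymp\frac1{k\nu^3}.
\]
Such a line meets the disc only in $C_i$, so it is parallel to a tangent of
the arc and has slope at most $\frac14$ in absolute value. It therefore misses
the other discs and crosses $Q$ from the left side to the right side. Steps on
it that start left of $x=\frac14$ and end right of $x=\frac34$ belong to
$Z_i'$. Hence $\lambda(Z_i')\ge c/(k\nu^3)$.

Conversely, consider a step in $Z_i$ whose line does meet the polygon. The
union of the polygon and $C_i$ is convex, so the step has an endpoint in
$C_i$. The cap has area at most $Cr^2/\nu^3$. Hence
$\lambda(Z_i)\le C/(k\nu^3)$. Choose $\nu\asymp(N/k)^{1/3}$ large enough for
Lemma~\ref{lem:bits} to apply. The error is then at least
$c\nu^{-2}\ge c(k/N)^{2/3}$.

\emph{One component.} Let $m=\max\{4,\lceil\sqrt N\rceil\}$ and $w=1/(2m+1)$.
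Form $B$ by removing from $[0,1]\times[0,w]$ the $m$ pockets
$((2i-1)w,2iw)\times(0,w]$. Let $C_i$ be the closure of the $i$th pocket.
Every $M_\xi$ is connected.

Three sides of $C_i$ lie in $B$, so a step in $Z_i$ has an endpoint in $C_i$.
Thus $\lambda(Z_i)\le2w^2\le1/(2N)$. Now let $p$ have abscissa in the middle
half of the pocket and height between $w/2$ and $w$. Let $q$ have height at
least $\frac12$ and abscissa within $\frac18$ of that of $p$. The step moves
sideways by at most $w/6$ before it leaves the pocket, so it lies in $Z_i'$.
Hence $\lambda(Z_i')\ge cw^2$, and the error is at least
$cmw^2\ge cN^{-1/2}$.
\end{proof}

Theorems~\ref{thm:repair} and~\ref{thm:lower} agree up to logarithmic factors
when $N^{5/8}\le k\le N$. Equivalently, for $\varepsilon$ below an absolute
constant and $k\ge\varepsilon^{-5/2}$, the number of uniform steps needed for
expected error $\varepsilon$ is $\tilde\Theta(k\varepsilon^{-3/2})$. In this
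range, knowing that the components are convex saves at most logarithmic
factors.

\begin{corollary}[characterization of learnable classes]
\label{cor:iff}
Put $d(M,M')=\lambda(H(M)\triangle H(M'))$. A class of planar modes can be
learned from the uniform gate, with worst-case expected error tending to zero,
if and only if the following holds. For every $\varepsilon>0$ there is a $k$
such that each member of the class is within $d$-distance $\varepsilon$ of a
mode with at most $k$ components.
\end{corollary}

\begin{proof}
A concept class is learnable under a fixed distribution exactly when it is
totally bounded in the symmetric-difference pseudometric \citep{benedek1991}.
The stated condition implies total boundedness by
Theorem~\ref{thm:brackets}. Conversely, take a finite $\varepsilon/2$-net of
the class. For each $M$ in the net, the closed $\rho$-neighbourhood of $M$ in
$Q$ has finitely many components, and its contact set decreases to $H(M)$ as
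$\rho\downarrow0$. Choose $\rho$ so that every such neighbourhood is within
$\varepsilon/2$ of its mode, and let $k$ be the largest component count.
\end{proof}

\section{Higher dimensions: the topology of sections}
\label{sec:ndim}

For $n\ge3$ two random steps do not cross, and the topology of the mode itself
no longer controls repair. This section shows that the topology of its
sections does.

\begin{proposition}[no uniform rate for $n\ge3$]
\label{prop:wall}
Let $n\ge3$. For every $N$, every learner given $N$ uniform steps has expected
error at least $c_n$ on some contractible mode. The same holds for modes whose
nonempty sections by affine flats of dimension at least three are all
connected.
\end{proposition}

\begin{proof}
Let $W=[\frac14,\frac34]^{n-1}\times\{\frac12\}$. A uniform step crosses the
hyperplane $x_n=\frac12$ with probability $\frac12$. Given the last
coordinates of its endpoints, the crossing point is a fixed convex combination
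of two independent uniform points of $[0,1]^{n-1}$. On $W$ its density lies
between $2^{1-n}$ and $2^{n-1}$.

For the first claim, let $B$ be the face $x_1=\frac14$ of $W$. Let the $C_i$
be $m$ disjoint congruent closed slabs of $W$, defined by intervals of $x_2$
and covering half of $W$. Every $M_\xi$ deformation retracts onto $B$, so it
is contractible.

For the second claim, take the closed $(n-1)$-ball inscribed in $W$. Let the
$C_i$ be $m$ disjoint congruent closed balls in its relative interior,
covering a fraction at least $c_n$ of it. Let $B$ be the large ball minus
their relative interiors. A flat of dimension at least three that meets the
hyperplane does so in a flat of dimension at least two. So a nonempty section
of $M_\xi$ is either a point or a ball of dimension at least two with finitely
many separated interior balls removed. It is therefore connected.

In both cases $c_n/m\le\lambda(Z_i')\le\lambda(Z_i)\le C_n/m$. Take $m$ large
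and apply Lemma~\ref{lem:bits}.
\end{proof}

\paragraph{The section count does not constrain surface area.}
For $k\ge1$, say that $M$ has \textbf{section count} at most $k$ if
\[
  \mathbb E\,\beta_0(M\cap E_j)\le k\qquad\text{for }j=2,\dots,n.
\]
Here $E_j$ is an affine $j$-flat drawn from the motion-invariant measure and
conditioned to meet $Q$. Up to normalization, these averages are the Vitushkin
variations $V_0,\dots,V_{n-2}$ \citep{yomdin2004}. The case $j=1$, which would
bound surface area, is left unrestricted. For $n=2$ the condition is just
$\beta_0(M)\le k$.

Call a step a \emph{$\rho$-graze} of $M$ if $0<\dist(s,M)\le\rho$, and put
\[
  \omega_k(\rho)=(k\rho+\rho^{1/4})\log(1/\rho).
\]

\begin{theorem}[few free steps graze the mode]
\label{thm:graze}
Let $n\ge2$ and $0<\rho\le\frac12$. If $M$ has section count at most $k$, its
$\rho$-grazes have $\lambda$-measure at most $C_n\,\omega_k(\rho)$.
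\end{theorem}

\begin{proof}
We may assume that $\rho$ is smaller than a constant depending on $n$, since
otherwise the bound exceeds $1$.

\emph{Step 1: the plane.} Take the bracket of $M$ constructed in
Theorem~\ref{thm:brackets}, with $\eta\in(\frac12\rho^{1/4},\rho^{1/4}]$. By
symmetry we consider only slopes $|a|\le1$. Discard the steps with an endpoint
within $\rho$ of $\partial Q$, which have measure at most $C\rho$. Any
remaining graze $s$ can be translated by at most $\rho$ to a step in
$H(M)\subseteq H^+$. The translation fixes $a$ and changes each of $b,u,v$ by
at most $2\rho$.

Membership in $H^+$ depends only on the values of the sketches at $(a,b)$, and
on the positions of $u$ and $v$ relative to the multiples of $\eta$. By
Lemma~\ref{lem:strip} and \eqref{eq:sums}, the sketches have at most
$C(\eta^{-3}+kL)$ break points in total for each $a$. So outside a set of
measure $C\rho(\eta^{-3}+kL)$, the graze $s$ itself lies in $H^+$. It misses
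$M$, so it then lies in the gap. The total measure is at most
$C(L\eta+\rho\eta^{-3}+\rho kL)\le C\omega_k(\rho)$.

\emph{Step 2: grazes within a plane.} Now let $n\ge3$. Write $s=[p,p+w]$, and
enlarge the space of steps to $p\in\R^n$, $|w|\le\sqrt n$, with Lebesgue
measure. Let $e$ be a uniformly random unit vector orthogonal to $w$, and let
$E(s,e)$ be the plane through $s$ parallel to $e$. Call $(s,e)$ a
\emph{planar $r$-graze} if $s$ misses $M$ and is within distance $r$ of
$M\cap E(s,e)$. We claim that for $r\le\frac12$ these pairs have measure at
most $C_n\omega_k(r)$.

By rotation invariance, $V=\operatorname{span}(w,e)$ is uniformly distributed
among two-dimensional subspaces. Given $V$, the vector $w$ has density
proportional to $|w|^{n-2}$ in $V$, and this density is bounded. Splitting $p$
along $V$ and $V^\perp$, we bound the measure in question by
\[
  C_n\int_{E\cap Q\ne\emptyset}
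  \bigl|\{(p,q)\in E\times E:\ |p-q|\le\sqrt n,\
  0<\dist([p,q],M\cap E)\le r\}\bigr|\,dE .
\]
In each plane $E$, the set $M\cap E$ and all these segments lie in a square of
side $C_n$. After rescaling, Step~1 bounds the integrand by
$C_n((\beta_0(M\cap E)+1)r+r^{1/4})\log(1/r)$. Averaging over $E$ proves the
claim.

\emph{Step 3: a grid aligned with the step.} Complete $e_n=w/|w|$ to a
uniformly random orthonormal basis $e_1,\dots,e_n$. Let $\Gamma$ be the
lattice generated by the vectors $\rho e_i$, and consider the cubical grid
with vertex set $p+\Gamma$. Call a closed cube \emph{exceptional} if it meets
$M$ but none of its edges does.

In an exceptional cube, take a closed face $\phi$ of least dimension $j$ that
meets $M$. Then $j\ge2$, and $M$ misses the relative boundary of $\phi$. So
the relative interior of $\phi$ contains a whole component of the section of
$M$ by the grid flat that $\phi$ spans. A face belongs to at most $2^n$ cubes.
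The number $X$ of exceptional cubes therefore satisfies
\[
  X\le2^n\sum_{j=2}^n\ \sum_{\text{grid $j$-flats }E}\beta_0(M\cap E).
\]
The grid depends on $p$ only through its class modulo $\Gamma$. On averaging
over this class, the flats parallel to a coordinate $j$-subspace $V$
contribute
\[
  \rho^{\,j-n}\int_{V^\perp}\beta_0\bigl(M\cap(x+V)\bigr)\,dx
\]
to the inner sum. Averaging also over the basis, which is uniformly
distributed, gives $\mathbb E X\le C_nk\rho^{2-n}$.

Within one class, at most $C_n/\rho$ points $p$ give a step that passes within
$\rho$ of a given cube. A fundamental cell of $\Gamma$ has volume $\rho^n$.
Hence the pairs (step, basis) for which the step passes within $\rho$ of an
exceptional cube have measure at most
$C_n\rho^{n}\cdot\rho^{-1}\cdot k\rho^{2-n}=C_nk\rho$.

\emph{Step 4: every other graze is next to a planar one.} Let $s$ be a
$\rho$-graze that does not pass within $\rho$ of an exceptional cube. Then
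some point $x\in M$ lies on a grid edge, within distance $C_n\rho$ of $s$.
Take an endpoint of that edge, subtract $p$, and project to $w^\perp$. This
gives $z\in\Gamma\cap w^\perp$ with $|z|\le C_n\rho$ and $x\in E(s+z,e_i)$ for
some $i<n$.

If $s+z$ misses $M$, then $(s+z,e_i)$ is a planar $C_n\rho$-graze. Otherwise,
follow a shortest lattice path from $z$ to $0$. Since $s$ misses $M$, the path
has consecutive points $z'$ and $z''=z'\pm\rho e_{i'}$, with $i'<n$, such that
$s+z'$ meets $M$ and $s+z''$ does not. Then $(s+z'',e_{i'})$ is a planar
$\rho$-graze.

In either case there are at most $C_n$ possibilities for the index and for the
integer coordinates of the shift. Lebesgue measure in $p$ is translation
invariant, and each $e_i$ with $i<n$ is a uniform unit vector in $w^\perp$. So
Step~2 bounds the measure of each possibility by $C_n\omega_k(\rho)$. Adding
the bound from Step~3 completes the proof.
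\end{proof}

\paragraph{Remembering the frozen steps is now enough.}
Partition $Q$ into $m^n$ equal boxes, where $m=\lceil\sqrt n/\rho\rceil$. The
\emph{step fence} predicts that $[p,q]$ freezes exactly when some frozen step
of the sample starts in the box of $p$ and ends in the box of $q$.

\begin{corollary}[prediction and a one-sided razor in every dimension]
\label{cor:ndim}
Let the rollout law be $\Lambda$-spread, and fix $k\ge1$ and
$0<\rho\le\frac12$. Each of the following holds with probability at least
$1-\delta$.
\begin{enumerate}
\item[\textup{(i)}] If the labels come from swept contact with a mode of
  section count at most $k$, the step fence has error at most
  \[
    C_n\Lambda\,\omega_k(\rho)+\frac{C_n\rho^{-2n}+\log(1/\delta)}N .
  \]
\item[\textup{(ii)}] Let the labels be arbitrary. For every artifact of
  section count at most $k$ that passes the gate, the probability that a fresh
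  rollout has a frozen step which the artifact omits is at most
  \[
    C_n\Lambda\,\omega_k(\rho)+\frac{C_n\rho^{-n}+\log(1/\delta)}N .
  \]
\end{enumerate}
For fixed $n$ and a suitable $\rho$, both bounds are below $\varepsilon$ once
$N$ exceeds a polynomial in $k$, $\Lambda$, $1/\varepsilon$ and
$\log(1/\delta)$.
\end{corollary}

\begin{proof}
Consider any fixed family of $K$ sets of steps. By a union bound, with
probability at least $1-\delta$, each member that contains all frozen steps of
the sample omits a frozen step of a fresh rollout with probability at most
$\log(K/\delta)/N$.

For (i), apply this to the $2^{m^{2n}}$ possible fences. A step that the fence
declares frozen is pointwise within $\rho$ of a step that meets the mode. So
if it is in fact free, it is a $\rho$-graze, and Theorem~\ref{thm:graze}
applies.

For (ii), apply it to the contact sets of the $2^{m^n}$ unions of closed
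boxes. The union of the boxes that meet $\hat M$ meets every frozen step of
the sample. A step that misses $\hat M$ either misses this union or is a
$\rho$-graze of $\hat M$. Apply Theorem~\ref{thm:graze} to $\hat M$.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Certified code world models.}
The freeze model, the equivalence of modes beyond reach and the proposal of
topology relative to reach are due to \citet{aguilar2026omitted,
aguilar2026enclosed}. Their finite-sample certificates are relative to a
Lipschitz bound or to a stated template such as the class of circles. Their
point fences are priced by a covering number of the boundary, and the step
fence above is a variant of them. Lemma~\ref{lem:gauge} is their gauge
observation for a general planar mode. To our knowledge,
Theorem~\ref{thm:razor} is the first generalization bound for contact
prediction whose only hypothesis on the mode is its number of components.

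\paragraph{Occam bounds and entropy.}
Certifying a consistent hypothesis by its simplicity, and finding a simple one
by greedy set cover, are classical \citep{blumer1987,blumer1989}. Brackets
were used against adaptive adversaries of bounded density by
\citet{haghtalab2020}, and Corollary~\ref{cor:online} follows that approach.
The entropy exponent $1/2$ for planar convex sets goes back to
\citet{dudley1974} and \citet{bronshtein1976}, as does the idea of hiding bits
in caps. The closest learning problem is that of \citet{kulkarni1993}, who
learn a planar curve from its numbers of intersections with random lines,
under bounds on its length and turning. The new ingredient here is
Theorem~\ref{thm:brackets}, which needs no bound of that kind.

\paragraph{Topology and visibility.}
It is well known that crossing sight lines constrain a planar domain with few
holes. This underlies the bounds on the VC dimension of visibility regions
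\citep{kalai1997,valtr1998,aiger2026}. Those results fix the domain and vary
the viewpoint, whereas here the domain is the unknown. \citet{balko2017} prove
that in a simply connected planar set, frequent mutual visibility forces a
large convex subset, and they note that this fails in three dimensions. The
nearest analogue of our hypothesis is the theorem of \citet{sverak1993}: the
planar Dirichlet problem is stable under Hausdorff convergence of obstacles
with boundedly many components. The counting of cubes through components of
sections in Theorem~\ref{thm:graze} is Vitushkin's method
\citep{yomdin2004}.

\paragraph{Inference of sets and their homology.}
Guarantees for recovering a set or its homology from samples
\citep{niyogi2008} or from reflected diffusions
\citep{cholaquidis2016,vanwerde2024,guillaume2026} depend on geometric
quantities such as curvature or a smallest feature size. Our target is the
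contact predicate, and topology enters as the hypothesis.

\section{Boundary results and limitations}
\label{sec:limitations}

This section shows why the main hypotheses are present and lists what is not
proved.

\paragraph{Landing-only contact admits no razor.}
Suppose a step freezes only when $q\in M$. Let $B$ be the bottom edge of the
square, and let the $C_i$ be $N$ disjoint closed vertical slabs of width
$1/(2N)$. Every $M_\xi$ is connected. The proof of Lemma~\ref{lem:bits}, with
$Z_i=Z_i'=\{q\in C_i\setminus B\}$, gives expected error at least $1/8$. Our
theorems therefore do not apply verbatim to the instrument of
\citet{aguilar2026enclosed}. They apply to its swept version with noisy
thrust.

\paragraph{Some condition on the gate is necessary.}
Take finitely many disjoint steps in the interior of the square. Any subset of
them is the set of those met by some connected mode. The class thus has
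infinite VC dimension, and no distribution-free rate exists.

\paragraph{For $n\ge3$, the section count does not certify against invented
modes.}
Let the truth be empty and the gate uniform. Take the large ball from the
proof of Proposition~\ref{prop:wall}, and remove a small open ball around each
point where a sampled step crosses it. This artifact passes the gate. If the
holes are small enough, it has section count at most $2$ and error at least
$c_n$. So Corollary~\ref{cor:ndim}(ii) cannot be made two-sided under its
hypothesis. We do not know whether bounds on the higher Betti numbers of
sections would suffice.

\paragraph{The lower-order exponent is open.}
For one planar component and the uniform gate, we place the minimax error
between $cN^{-1/2}$ and $\tilde O(N^{-1/4})$. The exponents in
Corollary~\ref{cor:ndim} are not claimed to be sharp, and the predictor of
Corollary~\ref{cor:online} is not efficient. The constants are not optimized,
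and $\Lambda$ is large when steps are short or noise is small. The bounds give
no information about a gate of a few dozen rollouts.

\paragraph{Repair here means prediction.}
The repaired artifact need not resemble the true mode or share its homology.
It can be wrong about a channel that the gate rarely uses, and
Corollary~\ref{cor:play} compares only policies of bounded step density. In
particular, we do not settle the conjecture of \citet{aguilar2026enclosed} on
which topology a repair loop can recover.

\section{Conclusion}
\label{sec:conclusion}

With swept contact and bounded step density, topology relative to reach
controls the finite-sample problem in the plane. The number of holes in the
reachable region bounds how many rollouts a repair needs. The number of
components of the artifact bounds its held-out error once it passes. On the
uniform gate the leading term of this bound is optimal up to logarithms. In
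higher dimensions the topology of the mode no longer suffices, and the
topology of its sections gives polynomial guarantees in its place.

A planar repair loop therefore does not have to guess the mode's shape family
or estimate its parameters. It can draw any set that explains the contacts,
avoids the free steps and has few components, and the same gate that it was
fitted to will certify the result.

\end{document}
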